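# A short proof of superefficiency in blind deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a single proof of the two superefficiency theorems of Zhang, Amari and Cichocki for multichannel blind deconvolution. When the activation functions are centered, the cross covariance of the output errors is $O(1/t^2)$ for the batch estimator and $O(\eta^2)$ for natural gradient learning. The leading term vanishes on averaging over one source, so no covariance tensor has to be calculated. We use the original model and its nonsingularity and stability conditions. The remainders are proved for smooth activation functions of polynomial growth and sources with finite moments, on the event that learning has settled near the true solution. The covariance of the outputs themselves contains a bias term omitted in the original paper. We show that this term can destroy the rate, and that it does not for the cubic activation function or for symmetric sources with smooth odd activation functions.

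*Keywords:* Blind deconvolution; Independent component analysis; Estimating function; Superefficiency; Natural gradient

## 1. Introduction

Blind deconvolution recovers independent signals from unknown convolutive mixtures, and is used in communications, acoustics and biomedical engineering. The stability and accuracy of its algorithms have been studied for instantaneous mixtures [3,4,9] and for convolutive mixtures [5,11]. In general, the second moments of the error are of order $1/t$ for $t$ observations, and of order $\eta$ for a constant learning rate $\eta$. Amari [3] found that cross covariances can be of the squared order, and called this superefficiency. Zhang, Amari and Cichocki [11, Theorems 3 and 5] extended the result to deconvolution.

The proofs in [11] proceed by calculation. For the batch estimator, the derivative operator is inverted, a standardized estimating function is constructed, and its covariance tensor is tabulated. For on-line learning, a tensor Lyapunov equation is derived, assumed nonsingular, and split into $2\times2$ and $4\times4$ subsystems. In both cases the remainders come from formal expansions. Closed-form asymptotic errors were later given by Bronstein et al. [5]. A general covariance expansion with remainder $O(\eta^2)$ is given by Lauand et al. [8], but it requires global Lipschitz and global stability conditions that are not available here.

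The purpose of this paper is to replace both calculations by one observation. To first order, the error from source $l$ to output $i$ depends only on sources $i$ and $l$, and its average over either of them is zero. Errors belonging to different pairs of sources are therefore orthogonal. At the formal level of [11], this observation (Section 3) is the whole proof of both theorems. Section 4 adds a rigorous remainder estimate, again common to both.

Several ingredients are known. The pairwise structure of the derivative operator appears in [4,9,11]. The orthogonality argument is that of the Hoeffding decomposition [7], applied here to whole source sequences. Expansion by repeated substitution is standard for estimators [10] and adaptive algorithms [1], and so is the presence of a bias of order $1/t$ or $\eta$ [2,8,10].

Two points concern the statement itself. First, [11] leaves regularity and convergence to the true solution unspecified, and we make them precise in Section 2. Second, the quantity bounded in [11, Eqs. (79) and (86)] is $E[\Delta y_i\Delta y_j]$, where $\Delta y=y-s$. This is the quantity in our Theorems 1 and 2. Its identification with $E[y_iy_j]$ in [11, Lemma 7] omits the bias. Section 7 shows that the assertion for $E[y_iy_j]$ is false in general, and proves it under an additional condition.

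## 2. Problem formulation

### 2.1. Model and algorithms

The sources $s_i(k)$, $1\le i\le n$, $k\in\mathbb Z$, are mutually independent real i.i.d. sequences with zero mean. A filter is an $n\times n$ matrix polynomial in $z^{-1}$ of degree at most $N$. We write $X^{p,ij}$ for the $(i,j)$ entry of a filter $X$ at lag $p$, and $|\cdot|$ for Euclidean and operator norms. The symbol $*$ denotes the product truncated at degree $N$.

Let $H$ be the mixing filter and $W$ the demixing filter. As in [11, Section 3.2 and Eq. (62)], the global transfer function is taken to be $W*H$. In terms of the relative error $X=W*H-I$, the outputs and the estimating function are

$$y_i(k)=s_i(k)+\sum_{p,l}X^{p,il}s_l(k-p),\qquad F_k^{p,ij}(X)=\varphi_i(y_i(k))\,y_j(k-p)-\delta_{p0}\delta_{ij}. \tag{1}$$

Let $\Delta_t=W_t*H-I$ be the error of an estimate $W_t$. The batch estimator solves

$$\sum_{k=1}^tF_k(\Delta_t)=0. \tag{2}$$

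Natural gradient learning, $W_{k+1}=W_k-\eta F_k*W_k$, starts from a deterministic filter and takes the form

$$\Delta_{k+1}=\Delta_k-\eta F_k(\Delta_k)*(I+\Delta_k). \tag{3}$$

### 2.2. Conditions

Throughout, the scale of the true solution is fixed by $E[\varphi_i(s_i)s_i]=1$. We also assume throughout that the sources have moments of all orders, and that each $\varphi_i$ is $C^3$ with derivatives of polynomial growth. The cubic function and the hyperbolic tangent are of this kind.

Put $\sigma_i^2=E[s_i^2]$, $\kappa_i=E[\varphi_i'(s_i)]$ and $n_i=E[s_i^2\varphi_i'(s_i)]$. The nonsingularity, stability and centering conditions of [11] are, respectively,

$$n_i+1\ne0,\qquad \kappa_i\ne0,\qquad \kappa_i\kappa_j\sigma_i^2\sigma_j^2\ne1, \tag{4}$$

$$n_i+1>0,\qquad \kappa_i>0,\qquad \kappa_i\kappa_j\sigma_i^2\sigma_j^2>1, \tag{5}$$

$$E[\varphi_i(s_i)]=0, \tag{6}$$

for all $i$ and all $j\ne i$.

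### 2.3. Cross covariance

Conditions (4) and (5) are local, so we must say what it means for learning to have found the true solution. Fix a small radius $\rho>0$ and define an event $\Omega_t$ as follows.

- In batch learning, $\Omega_t$ is the event that (2) has a root of norm at most $\rho$. The estimator $\Delta_t$ is any measurable choice of such a root.
- In on-line learning, put $L=\lceil\eta^{-1}\log^2\eta\rceil$ and $D_t=\{|\Delta_{t-L}|\le\rho/3\}$ for $t\ge L$. Then $\Omega_t$ is the event that $D_t$ occurs and $|\Delta_k|\le\rho$ for $t-L\le k\le t$.

The probabilities of these events are estimated in the theorems. Applying the learned filter to an independent copy of the sources gives the cross covariance

$$V_{ij}(t)=E[\Delta y_i\Delta y_j;\Omega_t]=\sum_{p,l}\sigma_l^2\,E[\Delta_t^{p,il}\Delta_t^{p,jl};\Omega_t], \tag{7}$$

where $E[Y;\Omega]=E[Y1_\Omega]$. This is the sum estimated in [11, Eqs. (79) and (86)].

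## 3. Orthogonality of first-order errors

Put $\varepsilon_k=F_k(0)$ and $K=E[\partial F_k(0)/\partial X]$. The *pair* of an entry $X^{p,ij}$ is the set $\{i,j\}$, which may have one element. A linear operator on filters *preserves pairs* if it couples only entries with the same pair.

**Lemma 1.** *The operator $K$ is symmetric and preserves pairs. It is invertible under* (4) *and positive definite under* (5).

**Proof.** At $X=0$, the derivative of $F_k^{p,ij}$ with respect to $X^{p',ab}$ is

$$\delta_{ia}\,\varphi_i'(s_i(k))\,s_b(k-p')\,s_j(k-p)+\delta_{ja}\,\varphi_i(s_i(k))\,s_b(k-p-p').$$

The first term has mean zero unless $(p',b)=(p,j)$. The second has mean zero unless $b=i$ and $p=p'=0$. Thus $K$ is block diagonal. For $i\ne j$ it acts on $(X^{0,ij},X^{0,ji})$ by

$$\begin{pmatrix}\kappa_i\sigma_j^2&1\\1&\kappa_j\sigma_i^2\end{pmatrix}.$$

It multiplies $X^{0,ii}$ by $n_i+1$, and each $X^{p,ij}$ with $p\ge1$ by $\kappa_i\sigma_j^2$. □

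**Lemma 2.** *Assume* (6). *Let $U=\sum_kA_k\varepsilon_k$ be a finite sum, where the operators $A_k$ are deterministic and preserve pairs. Then entries with different pairs, taken from one such sum or from two, are orthogonal. In particular,*

$$E[U^{p,il}U^{p,jl}]=0\qquad\text{for } i\ne j. \tag{8}$$

**Proof.** Let $E_c$ denote integration over the whole sequence $s_c(\cdot)$. The entry $\varepsilon_k^{p,ab}$ depends only on sources $a$ and $b$, and is annihilated by both $E_a$ and $E_b$. For $a\ne b$ this follows from $E[\varphi_a(s_a)]=E[s_b]=0$, and for $a=b$ it follows from $E[\varepsilon_k]=0$. The entry $U^{p,ab}$ inherits both properties.

Given two different pairs, choose an index $c$ that lies in just one of them. Then $E_c$ annihilates one factor, while the other factor does not depend on source $c$. □

The linearizations of (2) and (3) have the solutions

$$-\frac1t\sum_kK^{-1}\varepsilon_k\qquad\text{and}\qquad-\eta\sum_{k<t}(I-\eta K)^{t-1-k}\varepsilon_k,$$

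apart from a decaying initial term. Both have the form required by Lemma 2, so the leading term of (7) vanishes in both cases. It remains to bound the error of linearization.

## 4. Error of linearization

We assume (4) in the batch case, and (5) with $\eta$ sufficiently small in the on-line case. Let $\lambda$ be the least singular value of $K$. For a random variable, $Y=O(a)$ means $\|Y\|_q\le C_qa$ for every finite $q$. The constants do not depend on $t$, $\eta$, the time index or the initial filter.

Put $m=2N$. A sequence $Z_k$ is *local* if it is a fixed function of $s(k-m),\dots,s(k)$ with all moments finite. A *noise* is a local sequence with zero mean.

### 4.1. A common equation

Let $f_k(X)=F_k(X)$ in the batch case and $f_k(X)=F_k(X)*(I+X)$ in the on-line case. In both cases $f_k(0)=\varepsilon_k$, and the derivative at $0$ is $K+B_k$ with $B$ a noise. Let $\pi$ be the projection onto the ball $|X|\le\rho$, where $\rho\le1$, and put $g_k(X)=f_k(\pi X)-K\pi X$. Taylor's formula gives

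$$|g_k(X)-\varepsilon_k-B_k\pi X|\le M_k|\pi X|^2, \tag{9}$$

$$|g_k(X)-\varepsilon_k-B_kX-Q_kX^{\otimes2}|\le M_k'|X|^3. \tag{10}$$

Here $Q$, $M>0$ and $M'$ are local, and $M$ does not depend on $\rho$. Inequality (10) also holds outside the ball, because $g_k$ is bounded by a local sequence. We write $\mu=E[M_k]$ and $\bar Q=E[Q_k]$.

We study the equation

$$X=T-\mathcal A\,g(X),\qquad(\mathcal AY)_r=\sum_kA_{rk}Y_k, \tag{11}$$

for a sequence $X_k$, where $g(X)_k=g_k(X_k)$.

*Batch case.* Take $T=0$ and $A_{rk}=K^{-1}/t$ for $1\le r,k\le t$, and put $h_k=h=t^{-1/2}$. A solution of (11) is constant in $k$. One exists by Brouwer's theorem, since the right side is continuous and bounded in $X$. The solutions in the ball are exactly the roots of (2) in the ball. We take $X_k=\Delta_t$ on $\Omega_t$, and the lexicographically least solution otherwise.

*On-line case.* Let $X_{-m}$ have norm at most $\rho/3$ and be determined by the sources before time $-m$. Define

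$$X_{k+1}=(I-\eta K)X_k-\eta g_k(X_k). \tag{12}$$

This recursion agrees with (3) until it leaves the ball. Also $|X_k|\le\rho/3+O(\eta)$ for $-m\le k\le0$. For $r\ge0$, Eq. (11) holds with

$$T_r=(I-\eta K)^rX_0,\qquad A_{rk}=\eta(I-\eta K)^{r-1-k}\quad(0\le k<r).$$

Put $h=\eta^{1/2}$ and $h_k=h+e^{-\lambda\eta k/8}$. The second term of $h_k$ accounts for the initial transient.

In both cases, for $0\le d\le4$,

$$|A_{rk}|\,h_k^d\le Ch^2h_r^d,\qquad\sum_k|A_{rk}|\,h_k^d\le\frac3\lambda\,h_r^d. \tag{13}$$

This is immediate in the batch case. In the on-line case it follows from $|A_{rk}|\le\eta e^{-\lambda\eta(r-1-k)}$ and $h_k\le e^{\lambda\eta(r-k)/8}h_r$ by summing a geometric series.

### 4.2. Averaging

Let $\mathcal S_d$ be the class of sequences $Y_k=O(h_k^d)$ that vary slowly in the following sense. In the batch case, $Y_k$ does not depend on $k$. In the on-line case, $Y_k$ is determined by the sources before time $k$, and $Y_{k+1}-Y_k=O(hh_k^d)$. We have $\mathcal S_{d+1}\subset\mathcal S_d$ and $T\in\mathcal S_4$. By Hölder's inequality, a product of members of $\mathcal S_d$ and $\mathcal S_e$ lies in $\mathcal S_{d+e}$.

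A *cubic average* is a fixed expression formed from three noise factors by products, constant linear maps and applications of $\mathcal A$, in which the three factors carry the summation indices of three different $\mathcal A$'s. An example is $\mathcal A\varepsilon\otimes\mathcal A(B\,\mathcal A\varepsilon)$.

We use Burkholder's inequality [6] in the following form: martingale differences $\xi_k$ in a finite-dimensional space satisfy $\|\sum\xi_k\|_q\le C_q(\sum\|\xi_k\|_q^2)^{1/2}$ for $q\ge2$.

**Lemma 3.**

(a) *Let $Y_k=O(h_k^d)$ with $d\le4$. In the on-line case, let $Y_k$ be determined by the sources up to time $k$. Then $\mathcal AY\in\mathcal S_d$.*

(b) *Let $Z$ be a noise and $Y\in\mathcal S_d$ with $d\le3$. Then $(\mathcal A(ZY))_r=O(hh_r^d)$ and $\mathcal A(ZY)\in\mathcal S_{d+1}$. The bound also holds with the scalar weights $|A_{rk}|$.*

(c) *A cubic average has expectation $O(h^4)$.*

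**Proof.** The size bound in (a) follows from (13). The increment bounds in (a) and (b) then follow from the on-line identity

$$(\mathcal AY)_{k+1}-(\mathcal AY)_k=h^2\big(Y_k-K(\mathcal AY)_k\big),$$

which makes the increments $O(h^2h_k^d)$.

Consider the size bound in (b). In the batch case $Y$ factors out of the sum, so we may take $Y=1$. In either case, discard the first $m$ terms and replace $Y_k$ by $Y_{k-m}$ in the others. By (13), this changes the sum by $O(hh_r^d)$. Along each residue class of $k$ modulo $m+1$, the terms $A_{rk}Z_kY_{k-m}$ are martingale differences. Their sum is therefore

$$O\Big(\big(\textstyle\sum_k|A_{rk}|^2h_k^{2d}\big)^{1/2}\Big)=O(hh_r^d).$$

For (c), expand all the sums. A product of three noises has bounded mean. This mean is zero unless the three times are within $2m$ of each other, since otherwise one factor is independent of the other two. Order the sums from the outside inwards. Once the first noise time is fixed, each of the other two has at most $4m+1$ values, each of weight $O(h^2)$. Every remaining sum has bounded total weight by (13). □

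### 4.3. Expansion of the error

Define

$$U=-\mathcal A\varepsilon,\qquad R=-\mathcal A(BU+\bar QU^{\otimes2}). \tag{14}$$

By Lemma 3, $U\in\mathcal S_1$ and $R\in\mathcal S_2$. From now on, $\rho$ is fixed with $0<\rho\le\min(1,\lambda/(6\mu))$.

**Lemma 4.** *We have $P(|X_k|>\rho)=O(h^q)$ for every $q$, and $X-U-R\in\mathcal S_3$.*

**Proof.** Lemma 3(a) gives $X\in\mathcal S_0$. The Lipschitz functions $\pi X$ and $|\pi X|^2$ then lie in $\mathcal S_0$ as well. Insert (9) into (11), and apply Lemma 3(b) to the noises $\varepsilon$, $B$ and $M-\mu$. This yields

$$|X_r|\le|T_r|+\mu\sum_k|A_{rk}|\,|\pi X_k|^2+O(h). \tag{15}$$

Using $|\pi X_k|\le\rho$ and (13), we get $|X_r|\le\rho/3+\rho/2+O(h)$. Markov's inequality proves the first assertion.

Next use $|\pi X_k|^2\le\rho|X_k|$ in (15). The finite number $x=\sup_k\|X_k\|_q/h_k$ satisfies $x\le C_q+x/2$. Hence $X_k=O(h_k)$. Since the increments in (12) are $O(h^2)$, we have $X\in\mathcal S_1$.

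Now insert (10) into (11). By Lemma 3, the averaged Taylor remainder and $\mathcal A((Q-\bar Q)X^{\otimes2})$ lie in $\mathcal S_3$. Therefore

$$X-U+\mathcal A(BX+\bar QX^{\otimes2})\in\mathcal S_3. \tag{16}$$

It follows that $X-U\in\mathcal S_2$, and hence $X^{\otimes2}-U^{\otimes2}\in\mathcal S_3$. By Lemma 3 again, we may replace $X$ by $U$ under $\mathcal A$ in (16). □

Squaring the expansion gives

$$X_r^{\otimes2}=\Phi_r+O(h_r^4),\qquad\Phi=U\otimes U+U\otimes R+R\otimes U. \tag{17}$$

The last two terms of $\Phi$ are sums of cubic averages. Under (6), Lemmas 2 and 3(c) thus give

$$E\big[\Phi_r^{(p,il),(p,jl)}\big]=O(h^4)\qquad\text{for } i\ne j. \tag{18}$$

## 5. Superefficiency of the batch estimator

**Theorem 1.** *Under the standing assumptions of Section* 2.2 *and conditions* (4) *and* (6), *for every sufficiently small fixed $\rho$,*

$$V_{ij}(t)=O(t^{-2})\qquad\text{for } i\ne j.$$

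*Moreover, $P(\Omega_t^c)=O(t^{-q})$ for every $q$.*

**Proof.** We have $X_t=\Delta_t$ on $\Omega_t$, and $|X_t|>\rho$ off $\Omega_t$. Lemma 4 gives the probability bound. By the Cauchy–Schwarz inequality and (17),

$$E[\Delta_t^{\otimes2};\Omega_t]=E[\Phi_t]+O(h^4).$$

Apply (18) and (7), with $h^4=t^{-2}$. □

## 6. Superefficiency of on-line learning

**Theorem 2.** *Under the standing assumptions of Section* 2.2 *and conditions* (5) *and* (6), *for every sufficiently small fixed $\rho$, algorithm* (3) *satisfies*

$$V_{ij}(t)=O(\eta^2)\qquad\text{for } i\ne j$$

*as $\eta\to0$, uniformly in $t\ge L$ and in the initial filter. Moreover, $P(D_t\setminus\Omega_t)=O(\eta^q)$ for every $q$. If $|\Delta_0|\le\rho/9$, then $P(\Omega_t^c)=O(t\eta^q)$.*

**Proof.** Shift time so that $t-L$ becomes $-m$ and $t$ becomes $r=L-m$. For small $\eta$ we have $h_r\le2h$. Start (12) from $1_{D_t}\Delta_{t-L}$. On $D_t$ it follows the algorithm until its first exit from the ball. Lemma 4 and a union bound over $L$ steps give $P(D_t\setminus\Omega_t)=O(\eta^q)$ for every $q$.

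The event $D_t$ is determined by the sources before time $-m$, and $\Phi_r$ by those from time $-m$ onwards. They are therefore independent. By the Cauchy–Schwarz inequality and (17),

$$E[\Delta_t^{\otimes2};\Omega_t]=E[X_r^{\otimes2};D_t]+O(h^4)=P(D_t)E[\Phi_r]+O(h^4).$$

Apply (18) and (7), with $h^4=\eta^2$.

For the last assertion, start (12) from $\Delta_0$, use Lemma 4 with radius $\rho/3$, and take a union bound over $t$ steps. □

## 7. Covariance of the outputs

Since $y=s+\Delta y$, we have for $i\ne j$

$$E[y_iy_j;\Omega_t]=V_{ij}(t)+\sigma_j^2E[\Delta_t^{0,ij};\Omega_t]+\sigma_i^2E[\Delta_t^{0,ji};\Omega_t]. \tag{19}$$

The last two terms are absent from [11, Eq. (71)]. This section examines them; it is not needed for Theorems 1 and 2.

Since $E[U]=0$, the arguments of Sections 5 and 6 give

$$E[\Delta_t;\Omega_t]=P(D_t)E[R_r]+O(h^3),\qquad E[R]=-\mathcal A\beta, \tag{20}$$

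where $\beta_k=E[B_kU_k+\bar QU_k^{\otimes2}]$. In the batch case we read $P(D_t)=1$ and $r=t$. Appendix A.1 shows that, under (6) and for $i\ne j$,

$$\beta_k^{0,ij}=\sum_pE\big[\varphi_i'(s_i(k))\,s_j(k)\,s_j(k-p)\,U_k^{p,ij}\big]+\tfrac12E[\varphi_i''(s_i)]\,E[s_j^3]\,E\big[(U_k^{0,ij})^2\big]. \tag{21}$$

**Theorem 3.** *In addition to the hypotheses of Theorem* 1 *or* 2, *let each $\varphi_i$ be $C^4$ with derivatives of polynomial growth, and suppose that*

$$E[s_i^3]=E[s_i\varphi_i'(s_i)]=0\qquad\text{for all } i. \tag{22}$$

*Then, for $i\ne j$, $E[y_iy_j;\Omega_t]$ is $O(t^{-2})$ or $O(\eta^2)$, respectively.*

**Proof.** See Appendix A.2. □

For $\varphi_i(y)=y^3$, condition (22) is the same as (6). It also holds for symmetric sources with odd activation functions. The following example shows that it cannot simply be dropped.

**Example 1.** Let $n=2$ and $N=0$. Let $s_1=\pm1$ with equal probabilities, and let $s_2$ take the values $2$ and $-1/2$ with probabilities $1/5$ and $4/5$. Choose

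$$\varphi_1(y)=y^3+(y^2-1)^2,\qquad\varphi_2(y)=y^3-\tfrac32y^2.$$

Then $\varphi_i(s_i)=s_i$, $\sigma_i^2=1$, $\kappa_i=3$, $n_1=3$ and $n_2=21/4$. All hypotheses of Theorems 1 and 2 hold.

Both off-diagonal entries of $\varepsilon_k$ equal $s_1(k)s_2(k)$, and $(1,1)$ is an eigenvector of the off-diagonal block of $K$ with eigenvalue $4$. Let $a_{rk}$ be the weights $A_{rk}$ with $K$ replaced by $4$. Then

$$U_r^{0,12}=U_r^{0,21}=-\sum_ka_{rk}s_1(k)s_2(k).$$

Since $\varphi_1'(s_1)=3$ and $s_1^2=1$, averaging over source 1 removes the first term of (21) for both entries. Also $E[\varphi_1''(s_1)]=8$, $E[s_2^3]=3/2$ and $E[s_1^3]=0$. Hence

$$E[R_r^{0,12}+R_r^{0,21}]=-6\sum_ka_{rk}\sum_{k'}a_{kk'}^2.$$

By (19) and (20), the batch estimator satisfies

$$E[y_1y_2;\Omega_t]=-\frac3{32\,t}+O(t^{-3/2}).$$

For on-line learning, summing the geometric series gives $E[y_1y_2;\Omega_t]=-\frac3{16}P(D_t)\,\eta+o(\eta)$. Thus (4)–(6) alone do not give the squared order for the covariance of the outputs.

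## 8. Conclusion

In this paper, both superefficiency theorems of [11] were derived from the orthogonality of errors belonging to different pairs of sources. Batch and on-line learning differ, to first order, only in the weights with which they average the same noise, and the orthogonality holds for all weights that preserve pairs. Under the stated regularity and localization, the cross covariance of the output errors is $O(t^{-2})$ or $O(\eta^2)$. For the covariance of the outputs, these rates hold under the additional hypotheses of Theorem 3 and can fail otherwise.

## Appendix A

### A.1. Derivation of (21)

Fix $i\ne j$ and put $d_a=\sum_{p,l}X^{p,al}s_l(k-p)$. We abbreviate $s_j(k)$ to $s_j$, and evaluate $\varphi_i$ and its derivatives at $s_i(k)$. The linear and quadratic parts of $F_k^{0,ij}$ are

$$\varphi_i's_jd_i+\varphi_id_j\qquad\text{and}\qquad\tfrac12\varphi_i''s_jd_i^2+\varphi_i'd_id_j.$$

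Since $E[KU_k]=0$, the term $E[B_kU_k]$ is the mean of the linear part at $X=U_k$. In $\varphi_i's_jd_i$, the operator $E_j$ removes all terms with $l\ne j$. In $\varphi_id_j$, the operator $E_i$ removes the terms with $l\ne i$, and $E_j$ removes those with $l=i$. What remains is the first term of (21).

For fixed $X$, the mean of the quadratic part is $\frac12E[\varphi_i'']E[s_j^3](X^{0,ij})^2$ plus a linear combination of $X^{0,ij}X^{0,ii}$ and the products $X^{p,il}X^{p,jl}$. At $X=U_k$ these last products have mean zero by Lemma 2. This gives the second term of (21).

In the on-line case $f_k$ also contains $F_k(X)*X$. Its contribution to $\beta_k^{0,ij}$ is $\sum_lE[(\varepsilon_k+KU_k)^{0,il}U_k^{0,lj}]$, which vanishes by Lemma 2. □

### A.2. Proof of Theorem 3

For $i\ne j$, the entry $U_k^{p,ij}$ is a linear combination of terms $\varphi_i(s_i(k'))s_j(k'')$ and $\varphi_j(s_j(k'))s_i(k'')$. In the first term of (21), these produce the factors

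$$E[s_j(k)s_j(k-p)s_j(k'')]\qquad\text{and}\qquad E[\varphi_i'(s_i(k))s_i(k'')],$$

respectively. Both vanish under (22), as does the second term of (21). By the block form of $K$, it follows that $E[R^{0,ij}]=0$.

It remains to improve the remainder in (20) to $O(h^4)$. Extend (10) by its cubic term $J_kX^{\otimes3}$, so that the remainder is bounded by a local sequence times $|X|^4$, and put $\bar J=E[J_k]$. By Lemma 4,

$$X-U-R\in\mathcal S_3,\qquad X^{\otimes2}-U^{\otimes2}\in\mathcal S_3,\qquad X^{\otimes2}-\Phi\in\mathcal S_4,\qquad X^{\otimes3}-U^{\otimes3}\in\mathcal S_4.$$

Substitute in (11). Apply Lemma 3(b) to the noises $B$, $Q-\bar Q$ and $J-\bar J$, and Lemma 3(a) to the other terms. We obtain

$$X=U+R-\mathcal A\big[BR+(Q-\bar Q)U^{\otimes2}+\bar Q(U\otimes R+R\otimes U)+\bar JU^{\otimes3}\big]+O(h_k^4).$$

The term $\mathcal A[\cdots]$ is a sum of cubic averages, and in the on-line case it is independent of $D_t$. Its mean is $O(h^4)$ by Lemma 3(c). Hence (20) holds with remainder $O(h^4)$, and (19) together with Theorem 1 or 2 completes the proof. □
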